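# Online Kernel Learning of Noisy Data: A Short Proof for Analytic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Shalev-Shwartz and Shamir showed that dot-product kernel predictors can be learned online, with $O(\sqrt T)$ expected regret, from a constant expected number of noisy copies of each instance. The copies need only be unbiased with bounded second moment. The loss must be convex and analytic, and the power series of the loss and the kernel must converge on a large enough range. We give a short, self-contained proof based on one rule: a product of successive noisy copies is a noisy copy of the product. With the same assumptions and number of queries, it gives a smaller regret bound and a running time quadratic in $T$. The same proof covers Gaussian kernels, with an exponent different from the published one. We show that the published Gaussian bound cannot hold for all parameters.

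## I. Introduction

A learner trained on physical measurements sees distorted instances, but is judged on the true ones. Even if the distortion has zero mean, a nonlinear kernel or loss turns it into a bias, which depends on the unknown noise distribution. Cesa-Bianchi, Shalev-Shwartz and Shamir [1], [2] proved that this bias can be removed by measuring each instance a random number of times, constant on average. This is their main theorem, [1, Thm. 6], and [1, Thm. 7] is its counterpart for Gaussian kernels.

Their proof builds three estimators: one for scalar functions, one for dot-product feature maps, and one for the Gaussian feature map. Each samples a single term of a series and reweights it. Each then needs a moment calculation over the sampled degrees, and the two feature estimators are also expanded in coordinates [1, Lemmas 1, 4, 12–15].

We replace these calculations by the following observation. *A coin that equals $p$ with probability $1/p$, and $0$ otherwise, is a noisy copy of the number $1$.* Multiplying a measurement by such a coin merely adds more noise of the kind we already tolerate. Now take a whole power series, and replace its $n$th power by the product of the first $n$ of these measurements. The result is unbiased term by term, and it terminates at the first zero coin. No calculation over sampled degrees or coordinates is needed, and the Gaussian kernel needs no new estimator.

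The argument consists of two short lemmas and the usual telescoping sum. It proves all three assertions of [1, Thm. 6], for the same algorithm, and uses no result of [1]. The separate results of [1] on partially known noise and on learning from a single copy are not treated here.

### Related Work

The closest work is [1], [2], and we know of no other proof of their theorem. From it we keep the model, the outer algorithm, the tensor features, the estimation of powers by products of copies, and the idea of feeding feature estimates into an estimate of the loss derivative. The scalar estimator of [1] is credited there to Singh [3]. The analysis of online gradient descent is Zinkevich's [4], and its use with unbiased gradients is standard [5]. We include it for completeness.

Stopping a series by coin tosses and reweighting the surviving terms is classical *Russian roulette* [6], [7]. See [8], [9] for the general theory and [10, Sec. 2.3] for its coin-by-coin description. In particular, the scalar estimator in Lemma 2 is the known "sum estimator" for Taylor series [11], [12]. Our contribution is to treat the coins and the measurements as the same kind of object, so that one rule analyzes the entire kernel gradient.

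## II. Framework and Notation

We use the model of [1, Sec. V]. An adversary fixes examples $(x_t,y_t)\in\mathbb R^d\times\{-1,1\}$, $t=1,\dots,T$. In round $t$ the learner picks a predictor $w_t$, and then receives $y_t$ and access to an oracle $A_t$. Conditionally on everything that precedes it, each call to $A_t$ returns a vector $\tilde x$ with
$$\mathbb E[\tilde x]=x_t,\qquad \mathbb E\|\tilde x\|^2\le B .$$
Independent calls, as in [1], are a special case. Nothing else is known about the noise, and its distribution may change over time.

Predictors have the form $x\mapsto\langle w,\Psi(x)\rangle$, where $\Psi$ is a feature map of a kernel $k$. As in [1], features lie in $\mathcal H=\bigoplus_{n\ge0}(\mathbb R^d)^{\otimes n}$. Recall that
$$\langle a_1\otimes\cdots\otimes a_n,\ b_1\otimes\cdots\otimes b_n\rangle=\prod_{i=1}^n\langle a_i,b_i\rangle, \tag{1}$$
where empty products equal $1$. We consider two families of kernels.

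*Dot-product kernels:* $k(x,x')=Q(\langle x,x'\rangle)$, where $Q(a)=\sum_n\beta_na^n$ and $\beta_n\ge0$. By (1), a feature map is
$$\Psi_Q(x)=\big(\sqrt{\beta_n}\,x^{\otimes n}\big)_{n\ge0}.$$

*Gaussian kernels:* $k(x,x')=\exp(-\|x-x'\|^2/s^2)$. Expanding the square gives the feature map
$$\Psi(x)=e^{-\|x\|^2/s^2}\,\Psi_Q(x),\qquad Q(a)=e^{2a/s^2}. \tag{2}$$

The loss of $w$ in round $t$ is $\ell_t(w)=\ell(y_t\langle w,\Psi(x_t)\rangle)$. We assume that $\ell$ is convex and nonconstant, with $\ell'(a)=\sum_n\gamma_na^n$ on its domain. For a power series $f(a)=\sum_nc_na^n$, write $f_+(a)=\sum_n|c_n|a^n$. Given $B_w>0$, the expected regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t(w_t)-\min_{\|w\|^2\le B_w}\sum_{t=1}^T\ell_t(w).$$
In running times, arithmetic operations, coin tosses and access to series coefficients have unit cost.

## III. Techniques

### A. Multiplying Noisy Copies

Fix a round and condition on the earlier rounds, so that $w_t$ is a constant. Let $\mu$ be a constant vector in a Hilbert space. We call the output $Z$ of a random procedure a **$v$-copy of $\mu$** if, conditionally on everything that happened before the procedure started,
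$$\mathbb E[Z]=\mu,\qquad \mathbb E\|Z\|^2\le v .$$
By Jensen's inequality this forces $\|\mu\|^2\le v$. We start from three examples:

- An oracle answer is a $B$-copy of $x_t$.
- A constant of squared norm at most $v$ is a $v$-copy of itself.
- For $p>1$, a fresh *coin* $\xi$, equal to $p$ with probability $1/p$ and to $0$ otherwise, is a $p$-copy of $1$.

Let $*$ denote scalar multiplication, the inner product, or the tensor product. Each is bilinear and satisfies $\|a*b\|\le\|a\|\,\|b\|$.

**Lemma 1.** *If $Z$ is a $v$-copy of $\mu$, and $Z'$ is a $v'$-copy of $\mu'$ produced after $Z$, then $Z*Z'$ is a $vv'$-copy of $\mu*\mu'$.*

*Proof:* Given everything that precedes the production of $Z'$, the vector $Z*Z'$ has mean $Z*\mu'$ and second moment at most $\|Z\|^2v'$. Now average over $Z$. ∎

### B. Power Series That Stop by Themselves

Let $S$ be any procedure that returns $v$-copies of $\mu$. We multiply its outputs by coins until a coin is zero.

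> **Subroutine 1:** `Sample`$(S)$
>
> For $n=1,2,\dots$:
> 1. Toss a coin $\xi_n$. If $\xi_n=0$, return the list $(Z_1,\dots,Z_{n-1})$.
> 2. Call $S$ to get $X_n$, and set $Z_n=\xi_nX_n$.

The $n$th call is made with probability $p^{-n}$, so the expected number of calls is $1/(p-1)$. Likewise, if each call has conditional expected cost $c$, their total expected cost is $c/(p-1)$.

Let $N$ be the length of the list. Put $P_n=Z_1\otimes\cdots\otimes Z_n$ for $0\le n\le N$, and $P_n=0$ for $n>N$. For scalars these are ordinary products.

**Lemma 2.**

*(a) If $\mu\in\mathbb R^d$ and $Q(pv)<\infty$, then $(\sqrt{\beta_n}P_n)_{n\ge0}$ is a $Q(pv)$-copy of $\Psi_Q(\mu)$.*

*(b) If $\mu\in\mathbb R$, $f(a)=\sum_nc_na^n$ and $f_+(\sqrt{pv})<\infty$, then $\sum_nc_nP_n$ is an $f_+(\sqrt{pv})^2$-copy of $f(\mu)$.*

*Proof:* For the analysis, let the loop run forever, taking $X_n=\mu$ from the first zero coin on. Then every $X_n$ is a $v$-copy of $\mu$, and $P_n=\xi_1X_1\otimes\cdots\otimes\xi_nX_n$ for all $n$. By Lemma 1,
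$$P_n\ \text{ is a }\ (pv)^n\text{-copy of }\ \mu^{\otimes n}.$$
In (a), the second moment is therefore at most $\sum_n\beta_n(pv)^n$, and every component has the required mean. In (b), the $L^2$ norms of the terms sum to at most $\sum_n|c_n|(pv)^{n/2}$. This bounds the $L^2$ norm of the sum and justifies taking its expectation term by term. ∎

## IV. Learning with an Unknown Noise Distribution

### A. Algorithm

The learner is Algorithm 4 of [1], written in vector form. Its subroutines are implemented in Subsection VII-A.

> **Algorithm 1** (parameters $\eta>0$, $p>1$, $B_w>0$)
>
> Set $w_1=0$. For $t=1,\dots,T$:
> 1. Get an estimate $\tilde\Psi_t$ of $\Psi(x_t)$ from `Map_Estimate`.
> 2. Get an estimate $\tilde g_t$ of $y_t\ell'(y_t\langle w_t,\Psi(x_t)\rangle)$ from `Grad_Length_Estimate`.
> 3. Let $w_{t+1}$ be the projection of $w_t-\frac{\eta}{\sqrt T}\tilde g_t\tilde\Psi_t$ onto $\{w:\|w\|^2\le B_w\}$.

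The projection is a rescaling, so $w_t$ can be stored as a linear combination of $\tilde\Psi_1,\dots,\tilde\Psi_{t-1}$. A subroutine `Prod` computes inner products between these estimates.

### B. Regret Bounds

**Theorem 1.** *In the setting of Sec. II, fix $p>1$ and let*
$$(V,\kappa)=\begin{cases}\big(Q(pB),\ 1\big)&\text{for a dot-product kernel},\\[2pt] \big(e^{2(p+\sqrt p)B/s^2},\ 3\big)&\text{for a Gaussian kernel}.\end{cases}$$
*Assume that $V$ and $L=\ell'_+(\sqrt{pB_wV})$ are finite. Then the subroutines of Algorithm 1 can be implemented so that:*

1. *Each oracle is queried $\kappa p/(p-1)^2$ times in expectation.*
2. *The expected running time is $O\big(T^2(1+dp/(p-1)^2)\big)$.*
3. *For every $\eta>0$,*
$$R_T\le\Big(\frac{B_w}{\eta}+\eta VL^2\Big)\frac{\sqrt T}{2}. \tag{3}$$
*In particular, $\eta=\sqrt{B_w/V}/L$ gives $R_T\le L\sqrt{B_wVT}$.*

This contains [1, Thm. 6]. The query count there is the same, and the running time has $T^3$ in place of $T^2$. Its regret bound is $M\sqrt{uT}$, where
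$$u=\Big(\frac p{p-1}\Big)^2B_wQ(pB),\qquad M=\ell'_+\big(\sqrt{(p-1)u}\big),\qquad \eta=\frac{B_w}{M\sqrt u}.$$
Since $(p-1)u\ge pB_wV$, we have $L\le M$ and $B_wV\le u$. With this same $\eta$, both terms in the parentheses of (3) are thus at most $M\sqrt u$, and so $R_T\le M\sqrt{uT}$.

For Gaussian kernels, the same comparison gives the statement of [1, Thm. 7] with
$$u=B_w\Big(\frac p{p-1}\Big)^3\exp\Big(\frac{2\sqrt p\,B+2pB}{s^2}\Big). \tag{4}$$

## V. Does the Gaussian Bound Need a Correction?

In [1, Thm. 7], the exponent in (4) is printed as $(\sqrt p\,B+2p\sqrt B)/s^2$. For $B\le4/9$ this is at least our exponent, so Theorem 1 gives the printed bound. In general it does not, and no proof could.

**Proposition 2.** *Let $d=1$, $B_w=1$, $\ell(a)=1-a$, $p=B=12T$ and $s^2=p^{3/2}$. Consider any learner for the Gaussian kernel that keeps $\|w_t\|\le1$ and makes at most $3p/(p-1)^2$ expected queries per round. On some noise-free sequence, its expected regret is $\Omega(T^{3/4})$.*

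For these parameters the printed exponent equals $3$ and $\ell'_+\equiv1$, so the printed bound would be $O(\sqrt T)$.

The flaw is one of calculation. The estimator in [1, Eq. (25)] weights degree $n$ by $(2/s^2)^n/n!$, where the square root of this number is needed. After that repair, Lemmas 1 and 12 of [1] lead to exactly (4). Proposition 2 plays no part in the proof of Theorem 1.

## VI. Conclusions and Future Work

Once random truncation is viewed as additional noise, the gradient can be estimated by following its formula and replacing each ingredient by a noisy copy. This also removes the factors $p/(p-1)$ that make the bounds of [1] diverge as the query budget grows. The bound still involves $\ell'_+$, which ignores cancellation between Taylor coefficients. It would be interesting to know how much of this dependence is necessary.

## VII. Proofs

### A. Proof of Theorem 1

**The feature estimate.** For a dot-product kernel, `Map_Estimate` applies Lemma 2(a) to the oracle $A_t$.

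For a Gaussian kernel, it follows formula (2). The inner product of two oracle answers is a $B^2$-copy of $\|x_t\|^2$. Lemma 2(b), with $f(a)=e^{-a/s^2}$, turns such copies into an $e^{2\sqrt pB/s^2}$-copy of $e^{-\|x_t\|^2/s^2}$. We multiply this by a fresh $e^{2pB/s^2}$-copy of $\Psi_Q(x_t)$ from Lemma 2(a).

In both cases we get a $V$-copy of $\Psi(x_t)$, using $\kappa/(p-1)$ queries in expectation.

**The gradient estimate.** If $\tilde\Psi$ is a fresh output of `Map_Estimate`, then $\langle y_tw_t,\tilde\Psi\rangle$ is a $B_wV$-copy of $y_t\langle w_t,\Psi(x_t)\rangle$. `Grad_Length_Estimate` applies Lemma 2(b) to such copies, with $f=y_t\ell'$. Its output $\tilde g_t$ is an $L^2$-copy of $y_t\ell'(y_t\langle w_t,\Psi(x_t)\rangle)$. By Lemma 1,
$$G_t=\tilde g_t\tilde\Psi_t\ \text{ is a }\ VL^2\text{-copy of }\ \nabla\ell_t(w_t). \tag{5}$$

**Regret.** Let $\lambda=\eta/\sqrt T$ and $\|w\|^2\le B_w$. Projection onto the ball does not increase the distance to $w$, so
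$$2\lambda\langle G_t,w_t-w\rangle\le\|w_t-w\|^2-\|w_{t+1}-w\|^2+\lambda^2\|G_t\|^2 .$$
By (5) and convexity, $\mathbb E\langle G_t,w_t-w\rangle\ge\mathbb E[\ell_t(w_t)]-\ell_t(w)$. Taking expectations and summing over $t$ gives $2\lambda R_T\le B_w+\lambda^2TVL^2$, which is (3).

**Queries.** A round calls `Map_Estimate` $1+\frac1{p-1}=\frac p{p-1}$ times in expectation. Each call uses $\frac{\kappa}{p-1}$ queries in conditional expectation, for a total of $\kappa p/(p-1)^2$.

**Running time.** A feature estimate is stored as its list $(Z_1,\dots,Z_N)$ and its scalar factor $r$, with $r=1$ for dot-product kernels. By (1), `Prod` is
$$\langle\tilde\Psi,\tilde\Psi'\rangle=rr'\sum_{n=0}^{\min(N,N')}\beta_n\prod_{i=1}^n\langle Z_i,Z_i'\rangle ,$$
which takes time $O(1+dN)$ using running products. The same formula evaluates $\langle\tilde\Psi,\Psi(x')\rangle$ at a test point $x'$: use the infinite list $(x',x',\dots)$ and the exact scalar factor.

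For each new estimate $\tilde\Psi$, computing $\langle w_t,\tilde\Psi\rangle$ and $\|\tilde\Psi\|^2$ takes at most $T$ calls to `Prod`, hence expected time $O(T(1+d/(p-1)))$. The norm needed for the projection is maintained through
$$\|w_t+\alpha\tilde\Psi_t\|^2=\|w_t\|^2+2\alpha\langle w_t,\tilde\Psi_t\rangle+\alpha^2\|\tilde\Psi_t\|^2,$$
and rescaling takes time $O(T)$. The expected time per round is therefore
$$O\Big(\frac p{p-1}\,T\Big(1+\frac d{p-1}\Big)\Big)=O\Big(T\Big(1+\frac{dp}{(p-1)^2}\Big)\Big),$$
because $p/(p-1)\le1+p/(p-1)^2$. ∎

### B. Proof of Proposition 2

Let $\sigma,y_1,\dots,y_T$ be independent uniform signs, and let $x_t=\sigma y_t\sqrt p$. Put $\Delta=\frac12\big(\Psi(\sqrt p)-\Psi(-\sqrt p)\big)$. Since $w_t$ is chosen before $y_t$ is revealed,
$$\mathbb E[y_t\Psi(x_t)\mid\sigma,w_t]=\sigma\Delta .$$
So in round $t$ the comparator $\sigma\Delta/\|\Delta\|$ has expected loss $1-\|\Delta\|$, and the learner has expected loss $1-\mathbb E\langle w_t,\sigma\Delta\rangle$.

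Let $F_t$ be the event that no query is made before round $t$. By Markov's inequality, $\Pr(F_t^c)\le3pT/(p-1)^2<1/2$. Until its first query the learner sees only labels, so $w_t\mathbf 1_{F_t}$ is independent of $\sigma$. Hence $\mathbb E\langle w_t,\sigma\Delta\rangle\le\|\Delta\|/2$.

Averaged over the signs, and therefore for some fixed choice of them, the expected regret is at least $T\|\Delta\|/2$. Finally,
$$\|\Delta\|^2=\tfrac12\big(1-e^{-4/\sqrt p}\big)=\Theta(T^{-1/2}).\qquad ∎$$
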